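# Optimal Error Bounds for PCFG Parsing with Decomposed Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the rule tensor of a PCFG must be approximated in order to preserve its distribution over trees with $N$ words. For $m$ nonterminals and smallest binary rule probability $\nu$, a Frobenius error of order $\epsilon\nu/(mN)$ was known to give $\ell_1$ error $\epsilon$. We show that order $\epsilon/(N\min\{m,\nu^{-1/2}\})$ suffices. After a rescaling that does not increase the rank, order $\epsilon\sqrt{\nu/\min\{N,2^m\}}$ suffices, so a single approximation serves every sentence length. We prove lower bounds that match over wide ranges of the parameters.

## 1 Introduction

Exact parsing with a large probabilistic context-free grammar (PCFG) is expensive, and one remedy is to replace the table of binary rules by a tensor of low rank. The cost of parsing then grows with the rank, so it matters how coarse the approximation is allowed to be.

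Cohen, Satta and Collins (2013) show that a rank-$r$ approximation gives an inside-outside algorithm running in time $\mathcal O(rN^3+rmN^2)$. Their main theorem concerns the trees of the grammar with $N$ words. It bounds the $\ell_1$ error on these trees by $\epsilon<1/4$ whenever the Frobenius error $\Delta$ of the tensor is at most $\epsilon\nu/(2Nm)$. Cohen and Collins (2012) analyze the same method for latent-variable PCFGs. Rabusseau et al. (2016) reduce the number of states instead, with an error bound that is exponential in the size of the tree.

Related bounds arise in learning theory. Hsu et al. (2012) and Cohen et al. (2014) show that local errors, measured in $\ell_1$-type norms, accumulate linearly along a sequence or a tree. For two distributions on a fixed Bayesian network, Daskalakis and Pan (2017) prove subadditivity of the squared Hellinger distance, which gives square-root accumulation. These bounds all grow without limit with the length, and the last does not apply to the signed weights that a tensor decomposition can produce.

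In this paper we prove the conditions in Table 1. They improve the dependence on each of $m$, $\nu$ and $N$. Two of them also cover trees outside the grammar, over which the approximate parser sums as well. The key step is to show that no PCFG gives length $N$ a probability greater than $\sqrt{2^m/N}$ or greater than $H_m/N$, where

$$H_m=5\cdot 2^m\sqrt{m\ln(em)} .$$

| Tensor | Trees counted | Sufficient $\Delta$ | Source |
|---|---|---|---|
| unmodified | grammar | $\epsilon\nu/(mN)$ | Cohen et al. (2013) |
| unmodified | grammar | $\epsilon/(N\min\{m,\nu^{-1/2}\})$ | Theorem 1 |
| unmodified | all | $\epsilon/(mN)$ | Theorem 1 |
| rescaled | all | $\epsilon/(m\min\{N,H_m\})$ | Theorem 2(a) |
| rescaled | grammar | $\epsilon\sqrt{\nu/\min\{N,2^m\}}$ | Theorem 2(b) |

Table 1: Frobenius error that guarantees $\ell_1$ error $\epsilon<1/4$ at length $N$, up to absolute constants. Section 6 gives the matching lower bounds.

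## 2 Preliminaries

This section fixes our notation and states the classical results that we use. We write $[m]=\{1,\dots,m\}$.

### 2.1 Grammars in Tensor Form

A PCFG in Chomsky normal form with nonterminals $[m]$ has the following nonnegative parameters:

- $T_{a,b,c}$, the probability of the rule $a\to b\ c$. We let $t_a=\sum_{b,c}T_{a,b,c}$.
- $Q_{a,x}$, the probability that $a$ rewrites to the word $x$. We let $q_a=\sum_xQ_{a,x}$.
- $\pi_a$, the probability that the root is $a$.

They satisfy $t_a+q_a=1$ and $\sum_a\pi_a=1$. In a **sub-PCFG** these sums need only be at most $1$, and the missing mass is the probability that a derivation aborts.

A **tree** may use any triple in $\mathcal A=[m]^3$ as a binary rule. A tree with $N$ words contains $2N-1$ rule occurrences. For a real or complex tensor $C$, let $p_C(\tau)$ be the product of the root probability of $\tau$, the entries of $Q$ at its lexical rules, and the entries of $C$ at its binary rules. We write $p=p_T$.

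Let $\mathcal R$ be the set of triples with $T_{a,b,c}>0$, assumed nonempty. Let $\nu>0$ be any lower bound on these positive entries. We call such a PCFG an **$(m,\nu)$-grammar**.

### 2.2 Approximation Error

Throughout, $\hat T$ is an arbitrary real tensor and $\Delta=\|\hat T-T\|_F$. In the application, $\hat T$ is a sum of $r$ tensors of rank one.

Fix a set $\mathcal S$ with $\mathcal R\subseteq\mathcal S\subseteq\mathcal A$. Let $\mathcal T_{\mathcal S}(N)$ be the set of trees with $N$ words whose binary rules lie in $\mathcal S$, and define

$$\mathrm{err}_{\mathcal S}(C,N)=\sum_{\tau\in\mathcal T_{\mathcal S}(N)}|p_C(\tau)-p(\tau)| .$$

The theorem of Cohen et al. (2013) bounds $\mathrm{err}_{\mathcal R}(\hat T,N)$. The larger quantity $\mathrm{err}_{\mathcal A}(\hat T,N)$ also counts ungrammatical trees.

Let $\mathcal S_a=\{(b,c):(a,b,c)\in\mathcal S\}$ and $d=\max_a|\mathcal S_a|$. Then $d=m^2$ for $\mathcal S=\mathcal A$, and $d\le\min\{m^2,1/\nu\}$ for $\mathcal S=\mathcal R$. By the Cauchy–Schwarz inequality,

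$$\delta:=\max_a\sum_{(b,c)\in\mathcal S_a}|\hat T_{a,b,c}-T_{a,b,c}|\le\sqrt d\,\Delta . \tag{1}$$

We assume $\delta>0$, since otherwise all the errors we bound are zero.

### 2.3 Tools from Algebra and Analysis

Let $\langle F\rangle_u$ be the mean of a function $F$ on the circle $|x|=e^{-u}$. Let $dA$ be area measure, scaled so that the unit disc has area $1/2$. On the disc, $\int F\,dA=\int_0^\infty\langle |x|^2F\rangle_u\,du$.

**Bézout's inequality** (Heintz, 1983; Fulton, 1998). A system of $n$ polynomial equations in $n$ complex unknowns, with degrees bounded by positive integers $d_1,\dots,d_n$, has at most $d_1\cdots d_n$ isolated solutions. This holds even if it also has non-isolated solutions.

**Change of variables.** Let $h$ be analytic and nonconstant in the disc, and suppose it takes almost every value at most $v$ times. If $|h|\le M$ on a region $\Omega$ and $\lambda>0$, then

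$$\int_\Omega|h|^{\lambda-2}|h'|^2\,dA\le v\int_{|w|\le M}|w|^{\lambda-2}\,dA=\frac{vM^\lambda}{\lambda}. \tag{2}$$

**The Hardy–Stein identity** (Hayman, 1994, Chapter 3). For $h$ analytic and nonconstant in the disc, and $\lambda,u>0$,

$$-\frac{d}{du}\langle|h|^\lambda\rangle_u=\lambda^2\int_{|x|<e^{-u}}|h|^{\lambda-2}|h'|^2\,dA . \tag{3}$$

## 3 Length Probabilities of a PCFG

For a sub-PCFG, let $Z_n$ be the total probability of the trees with $n$ words. Let $\kappa(m,N)$ be the supremum of $Z_N$ over all sub-PCFGs with $m$ nonterminals. This section bounds $\kappa$.

The asymptotics of $Z_n$ for a fixed grammar are well understood (Banderier and Drmota, 2015), but we need a bound that is uniform in the rule probabilities. For $m=1$, such a bound follows from the formula of Dwass (1969). For general $m$ we study

$$f(x)=\sum_{n\ge1}Z_nx^n,\qquad g(x)=xf'(x).$$

Exponential degree bounds for series of this kind are standard; see, for example, Balaji et al. (2023). We need the following explicit form.

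**Lemma 1** *Suppose $f\not\equiv0$. For all but countably many $w\in\mathbb C$, the equation $f(x)=w$ has at most $2^m$ solutions in the open unit disc, and $g(x)=w$ has at most $m2^m$.*

**Proof:** Let $y_a(x)$ be the length generating function of the derivations from $a$. Its coefficients are nonnegative with sum at most $1$, so it is analytic in the disc. Also $y_a(0)=0$ and $f=\pi^\top y$. Splitting a derivation at its first rule gives

$$y_a=q_ax+\sum_{b,c}T_{a,b,c}\,y_by_c\qquad(a\in[m]). \tag{4}$$

Let $J(y)$ be the Jacobian of the right-hand side with respect to $y$. Its entries are linear forms in $y$, so $P(y)=\det(I-J(y))$ has degree at most $m$, and $P(0)=1$. Hence the analytic function $P(y(x))$ has a countable zero set $B$.

For $x_0\notin B$, the implicit function theorem shows that the solutions of Eq. 4 near $(x_0,y(x_0))$ are exactly the points $(x,y(x))$. Differentiating Eq. 4 gives $(I-J(y))y'=q$. Along this curve we therefore have

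$$P(y)\,g(x)=x\,\pi^\top\mathrm{adj}(I-J(y))\,q .$$

Take $w\notin f(B)\cup g(B)$, and append to Eq. 4 one of the equations

$$\pi^\top y=w,\qquad\qquad x\,\pi^\top\mathrm{adj}(I-J(y))\,q=wP(y).$$

Their degrees are at most $1$ and $m$, respectively. Since $f$ and $g$ are nonconstant, each solution $x_0$ of $f(x)=w$, or of $g(x)=w$, gives an isolated solution $(x_0,y(x_0))$ of the corresponding system. Bézout's inequality gives the two bounds. ■

The next proof adapts the classical method for estimating coefficients of multivalent functions (Hayman, 1994, Chapter 3). We use the two counts of Lemma 1 together.

**Lemma 2** *For all $m,N\ge1$,*

$$\kappa(m,N)\le\min\left\{1,\ \sqrt{2^m/N},\ H_m/N\right\}.$$

**Proof:** Clearly $Z_N\le1$, and we may assume $f\not\equiv0$. We have $|f|\le1$ and $\int|f'|^2dA=\frac12\sum_nnZ_n^2$. So Eq. 2, with $\lambda=2$ and $v=2^m$, gives

$$\sum_nnZ_n^2\le2^m . \tag{5}$$

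This proves the second bound.

For the third, put $v=m2^m$ and $I_\lambda(u)=\langle|g|^\lambda\rangle_u$. Since $\sum_nZ_n\le1$,

$$|g(x)|\le\max_nne^{-nu}\le\frac1{eu}\qquad\text{for }|x|\le e^{-u}.$$

Eqs. 2 and 3 give $-I_{3/2}'(u)\le\frac32v(eu)^{-3/2}$. Because $g(0)=0$, integrating from $u$ to $\infty$ yields $I_{3/2}(u)\le3ve^{-3/2}u^{-1/2}$.

Set $u_0=1/(2N)$ and $M=1/(eu_0)$. The last bound and Eq. 5 give

$$\int_{u_0}^{4u_0}I_{3/2}\,du\le6e^{-2}vM^{-1/2}\le vM^{-1/2},\qquad\int_{u_0}^{4u_0}I_2\,du\le\sum_n\frac{n^2Z_n^2}{2n}\le2^m .$$

Let $\lambda=1/(2\ln(em))\in(0,1/2]$, so that $m^{2\lambda}\le e$. Since $2-\lambda=(1-2\lambda)\cdot2+2\lambda\cdot\frac32$, Hölder's inequality gives

$$\int_{u_0}^{4u_0}I_{2-\lambda}\,du\le(2^m)^{1-2\lambda}(vM^{-1/2})^{2\lambda}\le e\,2^mM^{-\lambda}. \tag{6}$$

The coefficient of $x^N$ in $xg'(x)$ is $N^2Z_N$, so $N^2Z_Ne^{-Nu}\le\langle|xg'|\rangle_u$. We integrate this over $[u_0,4u_0]$, and apply Cauchy–Schwarz followed by Eqs. 2 and 6:

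$$\begin{aligned}
(e^{-1/2}-e^{-2})\,NZ_N
&\le\left(\int_{|x|<e^{-u_0}}|g|^{\lambda-2}|g'|^2dA\right)^{1/2}\left(\int_{u_0}^{4u_0}I_{2-\lambda}\,du\right)^{1/2}\\
&\le\left(\frac{vM^\lambda}{\lambda}\cdot e\,2^mM^{-\lambda}\right)^{1/2}=2^m\sqrt{2e\,m\ln(em)} .
\end{aligned}$$

Finally, $\sqrt{2e}/(e^{-1/2}-e^{-2})<5$. ■

## 4 Rescaling a Decomposed Tensor

A least squares decomposition need not preserve the total weight of the rules of each nonterminal. This section describes a correction that has no effect on parsing time.

**Definition 1** *Let $\hat t_a=\sum_{(b,c)\in\mathcal S_a}|\hat T_{a,b,c}|$. Let $s_a=\min\{2,t_a/\hat t_a\}$, with $s_a=0$ if $\hat t_a=0$. The **rescaling** of $\hat T$ with respect to $\mathcal S$ is the tensor $\tilde T_{a,b,c}=s_a\hat T_{a,b,c}$.*

Rescaling multiplies the first factor of each rank-one term coordinatewise by $s$, so it does not increase the rank. It is done once, off-line, in time $\mathcal O(r(|\mathcal S|+m))$.

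**Lemma 3** *Fix $a$, and let all sums range over the entries $(a,b,c)$ with $(b,c)\in\mathcal S_a$.*

*(a) $\sum|\tilde T|\le t_a$ and $\sum|\tilde T-T|\le2\delta$.*

*(b) If $\mathcal S=\mathcal R$, then for every complex $\zeta$ with $|\zeta|=R\ge1$,*

$$\sum|T+\zeta(\tilde T-T)|\le t_a+16R^2\Delta^2/\nu .$$

**Proof:** We omit the index $a$. For (a), the definition gives $s\hat t\le t$ and $|s-1|\hat t\le|t-\hat t|\le\delta$. Hence $\sum|\tilde T-T|\le|s-1|\hat t+\delta\le2\delta$.

For (b), put $\chi=\Delta/\sqrt\nu$, so that $\sum(\hat T-T)^2/T\le\chi^2$. If $t\le4\chi^2$, then $\sum|\tilde T-T|\le2t\le8\chi^2$, and the triangle inequality gives the claim.

Suppose $t>4\chi^2$. By Cauchy–Schwarz, $|\hat t-t|\le\chi\sqrt t<t/2$. Therefore

$$s=t/\hat t<2,\qquad\sum|\tilde T|=t,\qquad|s-1|=s|t-\hat t|/t\le s\chi/\sqrt t .$$

Define $h=\tilde T/T-1$ entrywise, and let $\|h\|^2=\sum Th^2$. From $h=s(\hat T/T-1)+(s-1)$ we get

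$$\|h\|\le s\chi+|s-1|\sqrt t\le4\chi .$$

Every real $h$ satisfies $0\le|1+h|-(1+h)\le h^2/2$. We sum this with weights $T$ and use $\sum T|1+h|=\sum T$, obtaining $|\sum Th|\le\|h\|^2/2$. Moreover,

$$|1+\zeta h|\le\tfrac12\left(1+|1+\zeta h|^2\right)=1+h\,\mathrm{Re}\,\zeta+\tfrac12R^2h^2 .$$

It follows that $\sum T|1+\zeta h|\le t+\frac12(R+R^2)\|h\|^2\le t+16R^2\chi^2$. ■

## 5 Quality of the Approximation

This section proves the two main theorems. We abbreviate $\kappa=\kappa(m,N)$. The first lemma is where the uniformity of Lemma 2 is needed: we magnify the perturbation, and bound the length probabilities of the resulting grammar.

**Lemma 4** *Let $C$ be a real tensor, $R\ge1$ and $\eta\ge0$. Suppose that for every $a$ and every complex $\zeta$ with $|\zeta|=R$,*

$$\sum_{(b,c)\in\mathcal S_a}|T_{a,b,c}+\zeta(C_{a,b,c}-T_{a,b,c})|\le t_a+\eta .$$

*Then $\mathrm{err}_{\mathcal S}(C,N)\le\kappa\,(1+e^{2N\eta})/R$.*

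**Proof:** Let $C_\zeta=T+\zeta(C-T)$, with $|\zeta|=R$. Take binary weights $|C_\zeta|/(1+\eta)$ on $\mathcal S$ and zero elsewhere, lexical weights $Q/(1+\eta)$, and root weights $\pi$. These form a sub-PCFG, so

$$\sum_{\tau\in\mathcal T_{\mathcal S}(N)}|p_{C_\zeta}(\tau)|\le(1+\eta)^{2N-1}\kappa\le e^{2N\eta}\kappa .$$

Consider the polynomial

$$\phi(\zeta)=\sum_{\tau\in\mathcal T_{\mathcal S}(N)}\mathrm{sign}\big(p_C(\tau)-p(\tau)\big)\,\big(p_{C_\zeta}(\tau)-p(\tau)\big).$$

It satisfies $\phi(0)=0$ and $\phi(1)=\mathrm{err}_{\mathcal S}(C,N)$. On the circle $|\zeta|=R$ we have $|\phi|\le\kappa(1+e^{2N\eta})$. The claim follows from the maximum principle applied to $\phi(\zeta)/\zeta$. ■

The second lemma is a form of the standard linear accumulation bound (Hsu et al., 2012; Cohen et al., 2014). Let $\bar L$ be the expected sentence length, taken to be infinite if derivations fail to terminate with positive probability.

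**Lemma 5** *For every $N\ge1$,*

$$\sum_{n\le N}\mathrm{err}_{\mathcal S}(\hat T,n)\le\min\left\{e^{2N\delta}-1,\ 2\delta\bar L\,e^{2N\delta}\right\}.$$

**Proof:** Let $E=\hat T-T$. A marking of $\tau$ is a nonempty set of its binary nodes. Its weight is defined like $p(\tau)$, with $|E|$ in place of $T$ at the marked nodes. Expanding the product in $p_{T+E}(\tau)$ shows that $|p_{\hat T}(\tau)-p(\tau)|$ is at most the total weight of the markings of $\tau$.

Generate a leftmost derivation with root drawn from $\pi$. Before each step, toss a coin that shows heads with probability $\delta/(1+\delta)$. On tails, expand the current symbol $a$ according to the PCFG. On heads, choose a marked rule $(b,c)\in\mathcal S_a$ with probability $|E_{a,b,c}|/\delta$, and abort with the remaining probability.

A marked tree with $n\le N$ words is generated with probability equal to its weight divided by $(1+\delta)^{2n-1}$. These events are disjoint. The sum in the lemma is therefore at most $(1+\delta)^{2N-1}\beta$, where $\beta$ is the probability that the derivation sees heads within its first $2N-1$ steps.

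The first bound follows from $\beta\le1-(1+\delta)^{-(2N-1)}$. Until the first heads, the process follows an ordinary PCFG derivation, which has $2\bar L-1$ steps on average. Thus $\beta\le2\delta\bar L$, which gives the second bound. ■

We can now bound the error of the unmodified tensor.

**Theorem 1** *Let $\gamma=\min\{1,\ 4\sqrt{2^m/N},\ 4H_m/N\}$. For every PCFG, every real $\hat T$, every $\mathcal S$ and every $N$,*

$$\mathrm{err}_{\mathcal S}(\hat T,N)\le\gamma\left(e^{2N\sqrt d\,\Delta}-1\right).$$

*In particular, the error is at most $\epsilon$ whenever*

$$\Delta\le\frac{\ln(1+\epsilon/\gamma)}{2N\sqrt d}.$$

**Proof:** Lemma 5 gives the bound $e^{2N\delta}-1$. Next, apply Lemma 4 with $C=\hat T$, $R=\max\{1,1/(2N\delta)\}$ and $\eta=R\delta$. The resulting bound is $(1+e)\kappa\cdot2N\delta$ if $2N\delta\le1$, and $\kappa(1+e^{2N\delta})$ otherwise. In both cases it is at most $4\kappa(e^{2N\delta}-1)$. Lemma 2 and Eq. 1 finish the proof. ■

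For $\epsilon<1/4$ we have $\ln(1+\epsilon)\ge7\epsilon/8$. With $\mathcal S=\mathcal R$, Theorem 1 therefore multiplies the threshold of Cohen et al. (2013) by at least $\frac78\max\{m/\sqrt\nu,\ 1/\nu\}$. With $\mathcal S=\mathcal A$, it does not involve $\nu$.

After rescaling, the error grows only like $\sqrt N$ on the trees of the grammar, and it is bounded uniformly in $N$.

**Theorem 2** *Let $\tilde T$ be the rescaling of any real tensor $\hat T$ with respect to $\mathcal S$. For every $N$:*

*(a)* $\ \mathrm{err}_{\mathcal S}(\tilde T,N)\le15\sqrt d\,\Delta\,\min\{N,H_m\}$.

*(b) If $\mathcal S=\mathcal R$, then*

$$\mathrm{err}_{\mathcal R}(\tilde T,N)\le22\,\Delta\sqrt{\frac{\min\{N,2^m\}}{\nu}} .$$

**Proof:** Let $R=1/(4N\delta)$ in case (a), and $R=\sqrt{\nu/(32N)}/\Delta$ in case (b). We claim that in both cases

$$\mathrm{err}_{\mathcal S}(\tilde T,N)\le(1+e)\,\kappa/R . \tag{7}$$

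If $R\ge1$, the corresponding part of Lemma 3 verifies the hypothesis of Lemma 4 with $\eta=1/(2N)$, and Eq. 7 follows. If $R<1$, we use that $|\tilde T|$, restricted to $\mathcal S$, defines a sub-PCFG by Lemma 3(a). The error is then at most $2\kappa$, which again gives Eq. 7.

In case (a), the right-hand side of Eq. 7 is at most $15\,\delta N\kappa$. In case (b), it is at most $22\,\Delta\sqrt{N/\nu}\,\kappa$. By Lemma 2, $N\kappa\le\min\{N,H_m\}$ and $\sqrt N\kappa\le\sqrt{\min\{N,2^m\}}$. ■

## 6 Lower Bounds

In this section we construct grammars on which the preceding bounds are attained.

**The grammars** We use $k$ preterminals $P_1,\dots,P_k$, each rewriting to a word with probability $1$. A symbol $A_1$ rewrites to pairs of preterminals, with probabilities specified below. Further symbols have the rules $A_{i+1}\to A_i\ A_i$, for $i\ge1$, with probability $1$. Setting $A_0=P_1$, each $A_i$ yields exactly $2^i$ words.

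For $N\ge2$, let $b(N)$ be the number of ones in the binary expansion of $N$, and let

$$c(N)=\lfloor\log_2N\rfloor+b(N)-1\le2\log_2N .$$

Take $A_1,\dots,A_{\lfloor\log_2N\rfloor}$, and add $b(N)-1$ symbols that deterministically concatenate the $A_i$ occurring in this expansion. The symbol yielding $N$ words is the root. The resulting grammar $G_N$ has $k+c(N)$ nonterminals. Each of its trees has $N$ words and contains $K=\lfloor N/2\rfloor\ge N/3$ independent expansions of $A_1$.

**Theorem 3** *Let $\Delta>0$ and $0<\nu\le1$. Write $\ell(k)=\min\{k,\lfloor\nu^{-1/2}\rfloor\}$ for $\mathcal S=\mathcal R$, and $\ell(k)=k$ for $\mathcal S=\mathcal A$. In each case below there are an $(m,\nu)$-grammar and a tensor $\hat T$ at distance $\Delta$ with the stated error.*

*(a) If $N\ge2$ and $k=m-c(N)\ge1$:*

$$\mathrm{err}_{\mathcal S}(\hat T,N)=(1+\ell(k)\Delta)^{\lfloor N/2\rfloor}-1 .$$

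*(b) If $\nu\le1/2$, $N=j2^h+1$ with integers $j,h\ge1$, and $k=m-h-1\ge1$:*

$$\mathrm{err}_{\mathcal S}(\hat T,N)=Z_N\left((1+\ell(k)\Delta)^{\lfloor N/2\rfloor}-1\right),\qquad Z_N\ge\frac{2^h}{6N}.$$

**Proof:** Write $\ell=\ell(k)$ and choose $\ell^2$ pairs of preterminals. For $\mathcal S=\mathcal R$, let $A_1$ rewrite to each pair with probability $1/\ell^2\ge\nu$. For $\mathcal S=\mathcal A$, let it rewrite to one of them with probability $1$. Form $\hat T$ by adding $\Delta/\ell$ to all $\ell^2$ entries. Then $p_{\hat T}\ge p$ on every tree, and each occurrence of $A_1$ multiplies the total weight by $1+\ell\Delta$. With the grammar $G_N$, this proves (a).

For (b), use $A_1,\dots,A_h$ and a root $B$. The root rewrites to $A_h\ B$ with probability $j/(j+1)\ge\nu$, and otherwise to a word. Trees with $N$ words contain $(N-1)/2$ occurrences of $A_1$, and

$$Z_N=\frac1{j+1}\left(\frac j{j+1}\right)^j\ge\frac1{2ej}\ge\frac{2^h}{6N}.\qquad■$$

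The next result uses Le Cam's two-point method.

**Theorem 4** *Let $N\ge2$, $k=m-c(N)\ge2$, $0<\nu\le1/8$ and $0<\epsilon\le1/6$. There are two $(m,\nu)$-grammars $T^+$ and $T^-$ with the same $\mathcal R$, $Q$ and $\pi$, and a tensor $\hat T$, such that*

$$\|\hat T-T^\pm\|_F\le20\epsilon\left(\frac1{kN}+\sqrt{\frac\nu N}\right),\qquad\sum_{\tau\in\mathcal T_{\mathcal R}(N)}|p_{T^+}(\tau)-p_{T^-}(\tau)|>2\epsilon .$$

**Proof:** Let $\ell=\lfloor\min\{(k^2-1)/2,\ 1/(8\nu)\}\rfloor\ge1$. Then $2\ell\ge\min\{k^2/2,\ 1/(8\nu)\}$. In $G_N$, give $A_1$ two groups of $\ell$ rules and one further rule.

For $\theta\in[0,1/2]$, put $\omega=2\ell\nu+\theta\le3/4$. In $T^+$, each rule of the first group has probability $\nu+\theta/\ell$, each rule of the second has probability $\nu$, and the last rule has probability $1-\omega\ge\nu$. In $T^-$ the groups are exchanged. The midpoint $\hat T$ is at distance $\Delta=\theta/\sqrt{2\ell}$ from both.

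Let $u=\min\{1,(K\omega)^{-1/2}\}$. The quantity $K\theta u$ is continuous in $\theta$, vanishes at $0$, and is at least $1/2$ at $\theta=1/2$. Choose $\theta$ so that $K\theta u=3\epsilon$. Then either $\theta=3\epsilon/K$ or $K\theta^2=9\epsilon^2(2\ell\nu+\theta)$. In both cases $\theta\le3\epsilon(1/K+\sqrt{2\ell\nu/K})$. Hence

$$\Delta\le3\epsilon\left(\frac{\sqrt2}{kK}+(1+\sqrt8)\sqrt{\frac\nu K}\right),$$

and $K\ge N/3$ gives the first claim.

Let $X$ be the number of first-group rules in a tree minus the number of second-group rules. The expectation of $e^{iuX}$ is $\psi^K$ under $T^+$ and $\bar\psi^K$ under $T^-$, where

$$\psi=1-\omega(1-\cos u)+i\theta\sin u .$$

We have $|\psi|\le1$ and $\mathrm{Re}\,\psi\ge1-1/(2K)$, so $|\psi|^K\ge1/2$. Since $\sin x\ge5x/6$ on $[0,1]$, the argument $\alpha$ of $\psi$ satisfies

$$\tfrac56\theta u\le\sin\alpha\le\alpha\le\tan\alpha\le2\theta u .$$

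Thus $\frac52\epsilon\le K\alpha\le1$. The $\ell_1$ distance between the two distributions is at least

$$|\psi^K-\bar\psi^K|=2|\psi|^K\sin(K\alpha)\ge\tfrac{25}{12}\epsilon>2\epsilon .\qquad■$$

Call a **correction** any method that assigns weights to trees using only $\hat T$, $\mathcal R$, $Q$ and $\pi$. Rescaling is a correction, because $t_a=1-q_a$. By the triangle inequality, every correction has error greater than $\epsilon$ on one of the grammars of Theorem 4.

**Consequences** Define the **tolerance** as the largest bound on $\Delta$ that guarantees error at most $\epsilon$ for all $(m,\nu)$-grammars. Let $m\ge3$, $N\ge2$, $\nu\le1/8$ and $\epsilon\le1/6$. Errors are measured on the trees of the grammar unless stated otherwise.

1. Suppose $m\ge4\log_2N$, so that $m-c(N)\ge m/2$. By Theorems 1 and 3(a), the tolerance of the unmodified tensor is $\Theta(\epsilon/(N\min\{m,\nu^{-1/2}\}))$. On all trees it is $\Theta(\epsilon/(mN))$.

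2. In the same range, Theorems 2 and 4 show that the best correction has tolerance $\Theta(\epsilon\max\{1/(mN),\sqrt{\nu/N}\})$. Rescaling attains this order.

3. Suppose the guarantee must hold at each length up to $N$. Let $N_*=\min\{N,2^m\}$, and assume $\nu\ge1/N_*$. The tolerance of the best correction then lies between $\frac1{22}\epsilon\sqrt{\nu/N_*}$ and $80\,\epsilon\sqrt{\nu/N_*}$. The lower value is Theorem 2(b). For the upper value, apply Theorem 4 at the largest power of two not exceeding $\min\{N,2^{m-2}\}$, which is at least $N_*/4$. So $2^m$ is the correct order of the length at which the dependence on $N$ stops.

4. Fix $\epsilon$, and let $N\ge4^m$ be odd. Then $\gamma\le4N^{-1/4}$ in Theorem 1. Together with Theorem 3(b) for $h=1$, this shows that the unmodified tensor has tolerance $\Theta(\log N/(N\min\{m,\nu^{-1/2}\}))$.

## 7 Discussion

We close with a consequence for decoding and with the limits of the results.

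### 7.1 Loss in Labelled Recall

For trees $\sigma$ and $\tau$ over the same $N$ words, let $\mathrm{rec}(\sigma,\tau)$ be the fraction of their $2N-1$ labelled spans that they share. Given a sentence $z$ and marginals computed from a tensor $C$, the decoder of Goodman (1996) returns a candidate $\sigma$ maximizing $\sum_\tau p_C(\tau)\,\mathrm{rec}(\sigma,\tau)$. The sum is over all trees for $z$, and the candidate set does not depend on $C$.

**Corollary 1** *Draw a tree from a PCFG with $\bar L<\infty$ and decode its sentence. Using $\hat T$ in place of $T$ lowers the expected labelled recall by at most $8m\bar L\Delta$.*

**Proof:** Let $\sigma$ and $\hat\sigma$ be the outputs for $z$ under $T$ and $\hat T$. Let $D(\tau)=\mathrm{rec}(\sigma,\tau)-\mathrm{rec}(\hat\sigma,\tau)$, which lies in $[-1,1]$. Since $\sum_\tau p_{\hat T}(\tau)D(\tau)\le0$, the contribution of $z$ to the loss is

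$$\sum_\tau p(\tau)D(\tau)\le\sum_\tau|p(\tau)-p_{\hat T}(\tau)| .$$

Take $\mathcal S=\mathcal A$. By Lemma 5, sentences of length at most $1/(2\delta)$ contribute at most $2e\delta\bar L$. By Markov's inequality, longer sentences have probability at most $2\delta\bar L$. Finally, $2e+2<8$ and $\delta\le m\Delta$. ■

### 7.2 Remaining Gaps

Theorem 3(b) with $h=m-2$ gives $\kappa(m,N)\ge2^m/(24N)$ for infinitely many $N$. So $H_m$ is optimal up to a factor $\mathcal O(\sqrt{m\log m})$, which we have not been able to remove. We also do not determine the exact order of the unmodified tolerance for all $N$ between $2^{m/4}$ and $4^m$.

Theorem 2(b), like the theorem it improves, counts only trees of the grammar. For marginals computed with an unrestricted low-rank tensor, the relevant bounds are those with $\mathcal S=\mathcal A$. Theorem 4 does not restrict methods that return to $T$ and compute a different decomposition.

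## 8 Conclusion

We gave error bounds for parsing with an approximate rule tensor, and showed that they are optimal up to constants in the ranges listed in Section 6. The smallest rule probability can be removed from the guarantee. A rescaling that does not increase the rank reduces the dependence on sentence length from $N$ to $\sqrt{\min\{N,2^m\}}$ on the trees of the grammar.

## References

N. Balaji, L. Clemente, K. Nosan, M. Shirmohammadi, and J. Worrell. 2023. Multiplicity problems on algebraic series and context-free grammars. arXiv:2304.14145.

C. Banderier and M. Drmota. 2015. Formulae and asymptotics for coefficients of algebraic functions. *Combinatorics, Probability and Computing*, 24(1):1–53.

S. B. Cohen and M. Collins. 2012. Tensor decomposition for fast parsing with latent-variable PCFGs. In *Proceedings of NIPS*.

S. B. Cohen, G. Satta, and M. Collins. 2013. Approximate PCFG parsing using tensor decomposition. In *Proceedings of NAACL-HLT*, pages 487–496.

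S. B. Cohen, K. Stratos, M. Collins, D. P. Foster, and L. Ungar. 2014. Spectral learning of latent-variable PCFGs: Algorithms and sample complexity. *Journal of Machine Learning Research*, 15:2399–2449.

C. Daskalakis and Q. Pan. 2017. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. In *Proceedings of COLT*.

M. Dwass. 1969. The total progeny in a branching process and a related random walk. *Journal of Applied Probability*, 6(3):682–686.

W. Fulton. 1998. *Intersection Theory*, second edition. Springer.

J. Goodman. 1996. Parsing algorithms and metrics. In *Proceedings of ACL*.

W. K. Hayman. 1994. *Multivalent Functions*, second edition. Cambridge University Press.

J. Heintz. 1983. Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science*, 24(3):239–277.

D. Hsu, S. M. Kakade, and T. Zhang. 2012. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78(5):1460–1480.

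G. Rabusseau, B. Balle, and S. B. Cohen. 2016. Low-rank approximation of weighted tree automata. In *Proceedings of AISTATS*.
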